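# Coarse Scores Provably Cover the Data Manifold at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model with an inaccurate small-noise score can still spread its samples over the whole data manifold. For $N$ samples from a $k$-dimensional $C^\beta$ manifold, Shen, Hsieh and He (2026) quantified this for a surrogate of the sampler's law: it covers geodesic balls of radius $\tilde O(N^{-\beta/(4k)})$, thickened by $\tilde O(N^{-\beta/(2k)})$. We show that no lower limit on the radius is needed. Under weaker hypotheses, the surrogate covers *every Borel subset* of the manifold at thickness $O((\log N/N)^{\beta/k})$. Given a growth bound on the large-noise score, so does the sampler itself. The conclusion persists when their eikonal score class is replaced by a plain smoothness ball, provided the ordinary denoising loss is coarsely optimized. Finally, we prove that no estimator can improve the exponent $\beta/k$, and that the logarithm is necessary for estimators that do not overweight any region.

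## 1 Introduction

Exact minimization of the denoising objective makes a diffusion model reproduce its training set. New samples must therefore come from what the learned score fails to fit. Shen, Hsieh and He (2026), henceforth SHH, explained this through the manifold hypothesis: a coarse score can locate the support $M$ of the data law $\mu$ without resolving its density. Their guarantee holds down to the resolution $\tilde O(N^{-\beta/(4k)})$. This beats the sample spacing $N^{-1/k}$ only when $\beta>4$, and they left the factor $4$ open. Our question is:

> *How **finely** does a coarse score cover the manifold, and how **close** to it do the samples land?*

**A scale-free coverage criterion.** Let $\pi$ be the nearest-point projection onto $M$. For $A\subset M$, put
$$A^\alpha:=\{x:\operatorname{dist}(x,M)\le\alpha,\ \pi(x)\in A\}.$$
We ask that a law $m$ satisfy
$$m(A^\alpha)\ge c\,\mu(A)\qquad\text{for every Borel }A\subset M,\tag{1}$$
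with $c>0$ independent of $N$. SHH require this only when $A$ is a geodesic ball of a given radius $\delta$.

**Theorem 1 (Main; informal).** *Let $\mu$ have a density, bounded above and below, on a $k$-dimensional $C^\beta$ manifold, where $\beta\ge2$. Suppose that the small-noise score either lies in the class of SHH, or is smooth and has coarsely optimized training loss. Then, with high probability, the surrogate of SHH satisfies (1) with*
$$\alpha=O\big((\log N/N)^{\beta/k}\big).$$
*So does the sampler's own law, if the large-noise score has linear growth. The exponent $\beta/k$ is minimax optimal.*

| | SHH | This paper |
|---|---|---|
| Sets covered | balls of radius $\tilde O(N^{-\beta/(4k)})$ | all Borel sets |
| Thickness | $\tilde O(N^{-\beta/(2k)})$ | $O((\log N/N)^{\beta/k})$ |
| Finer than the sample spacing | for $\beta>4$ | for all $\beta\ge2$ |
| Law that covers | surrogate | surrogate and sampler |
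| Score class | eikonal, anchored at the data | the same, or a $C^\beta$ ball |
| Lower bound for coverage | empirical measure only | all estimators |

**Intuition and technical highlights.** Three observations drive the results.

1. **Coverage depends on distortion.** A diffeomorphism of $M$ with bounded Jacobian opens no holes, however far it moves points. We therefore estimate the derivative of the sampling flow. A bound on its displacement alone cannot see below the size of that displacement.
2. **The noise can be frozen.** Write the input of the terminal flow $\Phi$ as $y+z$, with $y\in M$. For each fixed small $z$, the map $y\mapsto\pi(\Phi(y+z))$ is such a diffeomorphism. Averaging over $z$ gives (1).
3. **The loss counts dimensions.** A smooth denoiser that fits the data pays $k/t$ for tangential noise at level $t$. Each normal direction that it ignores costs another $1/t$. A local loss below $(k+1)/t$ thus forces contraction in every normal direction.

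**Our approach.** We keep the two-stage sampler of SHH. At large noise we replace Hellinger closeness by pointwise comparison of densities, which remains informative on arbitrarily small sets (Theorem 2). At small noise we show that the score is *projection-like* (Theorem 4). Integrating the flow and its linearization gives coverage (Theorem 8), and Theorem 9 gives the lower bounds. The proofs do not use the results of SHH.

### Literature Review

**Minimax manifold estimation and diffusion theory.** The Hausdorff rate $(\log N/N)^{\beta/k}$ is due to Aamari and Levrard (2019). Kim and Zhou (2015) showed that the logarithm is needed for $\beta=2$. Divol (2022) estimates measures on an unknown manifold, including its volume measure, in Wasserstein distance. Tang and Yang (2024) and Azangulov et al. (2024) give Wasserstein rates for diffusion models with accurate scores. Such bounds do not imply (1). Hausdorff lower bounds do not transfer to coverage either, because a sampler may divide its mass among several candidate manifolds.

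**Geometry of inaccurate scores.** The closest work is SHH, from whom we take the sampler, the surrogate, the notion of covering and the eikonal class. Pidstrigach (2022), Permenter and Yuan (2024) and Alieva et al. (2026) show that samples approach the support under assumed error bounds relative to the true score or projection. He et al. (2026) track normal and tangential errors relative to a ridge of the smoothed empirical law.

Chen and Slepčev (2026) point out that the class of SHH builds in the projection structure. They propose a different objective and report, from joint work with Ullrich, that its minimizers recover $M$ at the rate $(\log N/N)^{2/k}$. They also bound the density bias of the exact smooth-then-project law for $C^3$ densities. Our smooth case uses the usual denoising loss, allows inexact minimization, and attains the exponent $\beta/k$.

**Borrowed tools.** The small-noise expansion of the denoising loss follows Alain and Bengio (2014), and the link between denoising error and dimension goes back to Wu and Verdú (2011). Lemma B.1 is a sampling inequality in the style of Narcowich et al. (2005) and Aamari and Levrard (2019). Appendix C makes the regularity theorem of Poly and Raby (1984), which SHH also invoke, quantitative. The linearized flow estimate is an elementary form of normal hyperbolicity (Fenichel, 1971).

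## 2 Preliminaries and problem setup

**Manifolds and smoothness.** Fix integers $1\le k<D$ and $\beta\ge2$. Let $M\subset\mathbb R^D$ be a compact, connected, $k$-dimensional $C^\beta$ submanifold without boundary, of reach at least $\zeta>0$. Write $P_y$ and $Q_y=I-P_y$ for the orthogonal projections onto $T_yM$ and $N_yM$. The ball $B(x,\rho)$ is open and Euclidean.

Smoothness is measured by constants $r_0,\Lambda$ with $\Lambda r_0\le1/2$. Each $y\in M$ has a chart
$$\Psi_y(u)=y+u+g_y(u)\in M,\qquad u\in T_yM,\quad |u|<r_0,$$
whose image contains $M\cap B(y,r_0)$. Here $g_y$ takes values in $N_yM$, $g_y(0)=0$, $Dg_y(0)=0$, and $\|D^jg_y\|\le\Lambda$ for $2\le j\le\beta$. Every compact $C^\beta$ submanifold admits such constants.

**Reach and projection.** Let $d(x)=\operatorname{dist}(x,M)$ and $\mathcal T_r=\{d<r\}$. On $\mathcal T_{\zeta/2}$ the projection $\pi$ is $C^1$, it is constant on each segment $[\pi(x),x]$, and $\nabla\frac12d^2(x)=x-\pi(x)$. The map $y\mapsto P_y$ is $C^1$, and
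$$\|P_y-P_{y'}\|\le C|y-y'|,\qquad\|D\pi(x)-P_{\pi(x)}\|\le Cd(x).\tag{2}$$
See Federer (1959) and Leobacher and Steinicke (2021). By the charts, points of $M$ with $|y-y'|<r_0$ are joined in $M$ by a path of length at most $2|y-y'|$.

**Distributions on $M$.** The data law is $\mu=p\,\mathrm{vol}_M$, where $p$ is measurable and $0<p_{\min}\le p\le p_{\max}$. The *model* $\mathcal P$ consists of all such laws with given constants. The charts give $\mu(B(y,\rho))\asymp\rho^k$ for $y\in M$ and $\rho\le r_0$. Since $M$ is connected, its diameter is bounded over $\mathcal P$.

**The sample.** Let $y_1,\dots,y_N$ be i.i.d. from $\mu$, with empirical measure $\mu_{\rm emp}$. Fix $a>0$ and set
$$h:=(C_a\log N/N)^{1/k}.$$
For $C_a$ large enough, the event
$$\mathcal E:\qquad c\rho^k\le\mu_{\rm emp}(B(y,\rho))\le C\rho^k\quad\text{for all }y\in M,\ h\le\rho\le r_0,$$
has probability at least $1-N^{-a}$ (Appendix A). Our upper bounds hold on $\mathcal E$, simultaneously for all admissible scores.

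**Constants.** Unless stated otherwise, constants depend only on $\mathcal P$, on $a$, and on the parameters $L,\kappa$ of Assumption 2. We always assume that $N$ exceeds such a constant.

## 3 Coverage at Every Scale with Coarse Scores

### 3.1 Diffusion setup: denoising score matching

Let $Z\sim\mathcal N(0,I_D)$ and $\mu_t=\mu*\mathcal N(0,tI_D)$. For a jointly measurable learned score $\hat s$, put
$$v_t(x):=-t\,\hat s(x,t),$$
so that $x-v_t(x)$ is the denoiser. The normalized per-sample loss and the empirical denoising score matching loss are
$$\ell_t(y):=\mathbb E\big|t^{-1/2}v_t(y+\sqrt tZ)-Z\big|^2,\qquad\mathrm{DSM}_t(\hat s)=\frac1{tN}\sum_{i=1}^N\ell_t(y_i).$$

**Hybrid sampling dynamics.** The sampler runs
$$\mathrm dX_t=-\hat s(X_t,t)\,\mathrm dt+\mathrm d\bar W_t\quad(t:T\searrow t_0),\qquad\mathrm dX_t=-\tfrac12\hat s(X_t,t)\,\mathrm dt\quad(t:t_0\searrow\tau).$$
Let $\nu$ be the law of $X_{t_0}$ given the data, and let $\Phi$ be the flow map of the second stage. The sampler's law and the surrogate are
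$$\mu_{\rm DM}:=\Phi_\#\nu,\qquad\hat\mu_{\rm proj}:=\Phi_\#\mu_{t_0}.$$
We only use ODE trajectories that stay in $\Omega:=\mathcal T_{\zeta/3}$. On other starting points, $\Phi$ may be any measurable map.

### 3.2 Large-noise reduction by pointwise comparison

Coverage requires no accuracy from the first stage.

**Assumption 1 (Large-noise stability).** There are $t_1\in(t_0,T]$ and $B\ge1$ such that $\mathbb P(d(X_{t_1})\le B)\ge1/B$ given the data, and $|\hat s(x,t)|\le B(1+d(x))$ for all $x$ and all $t\in(t_0,t_1]$.

For example, one may take $t_1=T$ with a Gaussian initialization and any score of linear growth.

**Theorem 2 (Large-noise reduction).**

*(a) Under Assumption 1, $\nu\ge c'\mu_{t_0}$ as measures on $\mathcal T_\zeta$, where $c'>0$ depends only on $\mathcal P,t_0,t_1,B$.*

*(b) On $\mathcal E$, for every $t_0\ge h^2$,*
$$c\,\mu_{t_0/2}\le\mu_{\rm emp}*\mathcal N(0,t_0I_D)\le C\mu_{2t_0}.$$

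The proof is in Appendix A. The middle law in (b) is what an exactly trained and initialized first stage produces. It can also be sampled directly, by adding noise to a random training point.

### 3.3 Small-noise coarse scores are projection-like

**Function class specifications.** We treat two classes. The first encodes the geometry through constraints, and the second leaves it to the loss. The small constants $\kappa_0,t_*\in(0,1]$ are fixed in the proofs.

**Assumption 2 (Coarse small-noise score).** One of the following cases holds for all $t\in(\tau,t_0]$.

- **(E) Eikonal scores.** On $\Omega$ we have $v_t=\nabla\eta_t$, where $\eta_t\in C^\beta(\Omega)$, $\|D^j\eta_t\|\le L$ for $1\le j\le\beta$, and
$$|\nabla\eta_t|^2=2\eta_t,\qquad\eta_t(y_i)=0,\qquad\operatorname{rank}\nabla^2\eta_t(y_i)=D-k\quad(i\le N).$$
- **(S) Smooth scores.** We have $t_0\le t_*$, $v_t\in C^\beta(\Omega)$, and $\|D^jv_t\|\le L$ on $\Omega$ for $0\le j\le\beta$. In addition, one of two loss bounds holds:
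  - **(S1)** $\mathrm{DSM}_t(\hat s)\le(k+\kappa_0)/t$;
  - **(S2)** for a fixed $\kappa\in[0,1)$ and every $i$, the average of $\ell_t$ over the sample points in $B(y_i,h)$ is at most $k+\kappa$.

**Remark.** The potentials of SHH are defined on $\bigcup_iB(y_i,\zeta/2)$, which contains $\Omega$ on $\mathcal E$. Their hypotheses therefore imply (E), and their choice $t_0=\zeta/4$ is allowed. Case (E) drops their non-escape condition, their tangent estimates and their loss assumption.

Case (S) can be met by coarse training over a class that does not refer to $M$ or to the data. Let $\mathcal S_L$ be the set of scores $-v/t$ with $\|D^jv\|\le L$ on $\mathbb R^D$ for $0\le j\le\beta$.

**Proposition 3 (Feasibility).** *There is $L_0$, depending only on $\mathcal P$, with the following property. If $L\ge L_0$ and $t\le t_*$, then (S1) holds for every $\hat s\in\mathcal S_L$ with*
$$\mathrm{DSM}_t(\hat s)-\inf_{s\in\mathcal S_L}\mathrm{DSM}_t(s)\le\frac{\kappa_0}{2t}.$$

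This tolerance has the same order as the loss itself. The learned field need not be a gradient, and its relative error need not vanish.

Set $\rho_t=h$ in case (E), and $\rho_t=h+t^{1/(2\beta+k)}$ in case (S). Set $\lambda=3/4$ in cases (E) and (S1), and $\lambda=(1-\sqrt\kappa)/2$ in case (S2).

**Theorem 4 (Projection-like structure).** *There is a constant $r\in(0,\zeta/4]$ such that the following holds on $\mathcal E$ under Assumption 2. For $t\in(\tau,t_0]$, $x\in\mathcal T_r$, $y=\pi(x)$ and $n\in N_yM$,*
$$|v_t(y)|\le C\rho_t^\beta,\qquad\|Dv_t(x)P_y\|\le C(\rho_t+d(x)),\qquad\langle n,Dv_t(x)n\rangle\ge\lambda|n|^2.\tag{3}$$
*In case (E), we also have, for all $x\in\mathcal T_{\zeta/4}$,*
$$|x-v_t(x)-\pi(x)|\le C\big(h^\beta+d(x)h^{\beta-1}\big).\tag{4}$$

The two cases are proved in Appendices B and C. For $\beta>2$, (4) improves the projection rate $\tilde O(N^{-\beta/(2k)})$ of SHH to $\tilde O(N^{-(\beta-1)/k})$.

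**Remark (the threshold in (S2) is sharp).** Suppose $M\subset\mathbb R^{k+1}\times\{0\}$, and let $v_t$ be the orthogonal projection onto the last $D-k-1$ coordinates. Then $\ell_t\equiv k+1$ on $M$. The flow leaves the first $k+1$ coordinates unchanged, so $\hat\mu_{\rm proj}(M^\alpha)=O(\alpha)$ for fixed $t_0$. Coverage thus fails at $\kappa=1$.

### 3.4 From projection-like dynamics to coverage

Put $\lambda'=\min\{\lambda/2,\,2/(2\beta+k)\}$, and choose the cutoff so that
$$e^{-1/\sqrt h}\le\tau/t_0\le h^{2\beta/\lambda'}.\tag{5}$$
Any sufficiently high fixed power of $1/N$ is admissible. Let $\sigma=0$ in case (E) and $\sigma=t_0^{1/(2\beta+k)}$ in case (S). For a radius $0<R\le R_*$, where $R_*$ is a small constant, define
$$\omega:=R+\sigma+\sqrt h.$$

**Controlling normal distance and tangential distortion.** The next two lemmas hold on $\mathcal E$ under Assumption 2 and (5).

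**Lemma 5 (Normal contraction).** *If $d(x)\le R$, then the trajectory from $x$ stays in $\mathcal T_r$ and has length at most $C\omega$. Moreover, for a constant $C_1$,*
$$d(\Phi(x))\le Ch^\beta+R(\tau/t_0)^{\lambda/2}+C\sigma(\tau/t_0)^{\lambda'/2}\le C_1h^\beta.\tag{6}$$

**Lemma 6 (Tangential distortion).** *For $|z|\le R$, the map $F_z(y):=\pi(\Phi(y+z))$ is a $C^1$ diffeomorphism of $M$. It satisfies $|F_z(y)-y|\le C\omega$, and its Jacobian satisfies $|J_z-1|\le C\omega$.*

**Definition 7 (Covering; SHH).** A law $m$ *$(\alpha,\delta,\gamma)$-covers* $\mu$ if $m(A^\alpha)\ge\gamma\,\mu(A)$ for every closed geodesic ball $A\subset M$ of radius $\delta$.

Property (1) gives this for all $\delta>0$ at once.

**Theorem 8 (Coverage at every scale).** *Suppose that Assumption 2 and (5) hold, and let $\alpha=C_1h^\beta$. On $\mathcal E$, the following statements hold for all Borel $A\subset M$.*

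*(a) **Surrogate.** Let $\varepsilon=\mathbb P(\sqrt{t_0}|Z|>R)$. Then $\hat\mu_{\rm proj}=(1-\varepsilon)\mu'+\varepsilon\mu''$ for probability measures $\mu',\mu''$. Here $\mu'(M^\alpha)=1$, and $\pi_\#\mu'$ has a density $p'$ with*
$$(1-C\omega)\inf_{M\cap B(y,C\omega)}p\ \le\ p'(y)\ \le\ (1+C\omega)\sup_{M\cap B(y,C\omega)}p,\tag{7}$$
*where $C\omega\le1/2$. In particular,*
$$\hat\mu_{\rm proj}(A^\alpha)\ge(1-\varepsilon)(1-C\omega)\frac{p_{\min}}{p_{\max}}\,\mu(A).$$

*(b) **Sampler.** Under Assumption 1, $\mu_{\rm DM}(A^\alpha)\ge c''\mu(A)$, where the constant $c''>0$ may also depend on $t_0,t_1,B$.*

*(c) **Two-sided bounds.** Suppose that $\nu=\mu_{\rm emp}*\mathcal N(0,t_0I_D)$ and $h^2\le t_0\le c_*/\log N$, for a small constant $c_*$. Then*
$$c\,\mu(A)\le\mu_{\rm DM}(A^\alpha)\le C\mu(A)+\frac CN,\qquad\mu_{\rm DM}(M^\alpha)\ge1-\frac CN.$$

The lemmas and the theorem are proved in Appendix D.

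**Comparison with SHH.** Part (a), in case (E) with $t_0=\zeta/4$ and $R=R_*$, strengthens their coverage theorem. Their Hellinger bound between $\hat\mu_{\rm proj}$ and $\mu_{\rm DM}$ concerns only the first stage and is unaffected.

Coverage at every scale does not rely on our smaller cutoff, since the upper bound in (5) is used only for the last inequality in (6). Their cutoff $\tau/t_0=\tilde\Theta(N^{-3\beta/(2k)})$ already gives (1) at thickness $\tilde O(N^{-9\beta/(16k)})$.

**Absence of memorization.** If $|x-y_i|\le\xi N^{-1/k}$ and $x\in M^\alpha$, then $|\pi(x)-y_i|\le2\xi N^{-1/k}$. Part (c) therefore gives, for all $\xi>0$,
$$\mu_{\rm DM}\big(\{x:\min_i|x-y_i|\le\xi N^{-1/k}\}\big)\le C\xi^k+C/N.$$
A typical sample lies within $C_1h^\beta$ of the manifold, but at least of order $N^{-1/k}$ away from every training point.

### 3.5 Minimax optimality of the thickness

On $\mathcal E$, the empirical measure covers with $\alpha=0$ whenever $\delta\ge2h$. Lower bounds can thus concern only smaller radii. An *estimator* $\hat m$ is any measurable, possibly randomized, map from samples to probability measures on $\mathbb R^D$.

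**Theorem 9 (Lower bounds).** *For every $k,D,\beta$ there are a model $\mathcal P$ and constants $c_0,C>0$ such that the following holds for every estimator $\hat m$, all $\gamma\in(0,1]$, $\alpha\in(0,\zeta)$ and $K\ge1$.*

*(a) If $0<\delta\le c_0N^{-1/k}$, then*
$$\inf_{\mu\in\mathcal P}\mathbb P\big(\hat m\ (\alpha,\delta,\gamma)\text{-covers }\mu\big)\le\frac C\gamma\big(\alpha N^{\beta/k}\big)^{D-k}.$$

*(b) If $0<\delta\le c_0h$, then*
$$\inf_{\mu\in\mathcal P}\mathbb P\Big(\hat m\ (\alpha,\delta,\gamma)\text{-covers }\mu,\ \ \sup_x\hat m(B(x,h))\le Kh^k\Big)\le\frac{CK}\gamma\Big(\frac\alpha{h^\beta}\Big)^{D-k}+\frac{C\log N}{\sqrt N}.$$

The proof is in Appendix E. By (a), the exponent $\beta/k$ cannot be improved.

Now train the sampler of Theorem 8(c) as in Proposition 3. It is an estimator, and its upper bound gives $\sup_x\mu_{\rm DM}(B(x,h))\le Ch^k$. By (b), its thickness $(\log N/N)^{\beta/k}$ is optimal up to a constant among estimators with that property.

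## 4 Conclusion

Coarse scores cover the data manifold with no limit on tangential resolution. The sample size limits only the normal accuracy, and there the sampler attains the minimax exponent. Smoothness of the denoiser and a loss near $k/t$ suffice for both conclusions.

**Open directions.**

1. **Training dynamics.** We assume a $C^\beta$ bound that is uniform in $t$ and $N$. Whether gradient training of a network maintains one is open.
2. **Ambient dimension.** Our constants, including $\kappa_0$ and $t_*$, depend on $D$, and we have not optimized them.
3. **Noise and discretization.** The results concern noiseless data and continuous-time dynamics.

# Appendix

## A Proof of Theorem 2

**The event $\mathcal E$.** For each $r_j=2^jh\le r_0$, take an $r_j/2$-net of $M$ with at most $Cr_j^{-k}$ points. Around each net point, consider the balls of radii $r_j/2$ and $3r_j$. There are at most $CN$ balls in total, each of $\mu$-mass at least $ch^k$.

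By Chernoff's inequality, all of them have empirical mass within a factor $2$ of their $\mu$-mass, except with probability $CNe^{-cNh^k}$. This is at most $N^{-a}$ for large $C_a$. Every $B(y,\rho)$ with $y\in M$ and $r_j\le\rho<2r_j$ contains one of the smaller balls and lies in one of the larger. This gives $\mathcal E$.

Below, $\varphi_t$ is the density of $\mathcal N(0,tI_D)$.

**Part (a).** We use the classical bridge argument for heat kernel lower bounds. Constants here may depend on $t_0,t_1,B$. Put $\theta=t_1-t_0$ and $b(x,s)=\hat s(x,t_1-s)$, and condition on $X_{t_1}=x$ with $d(x)\le B$.

The drift has linear growth, so Girsanov's theorem applies (Karatzas and Shreve, 1991, Section 5.3.B). The path law has density
$$G=\exp\Big(\int_0^\theta b(W_s,s)\cdot\mathrm dW_s-\frac12\int_0^\theta|b(W_s,s)|^2\,\mathrm ds\Big)$$
relative to a Brownian motion $W$ started at $x$. The endpoint therefore has density $\varphi_\theta(x'-x)\,\mathbb E[G\mid W_\theta=x']$.

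Let $x'\in\mathcal T_\zeta$, so that $|x'-x|\le C$. Given $W_\theta=x'$, we have $\mathrm dW_s=\frac{x'-W_s}{\theta-s}\mathrm ds+\mathrm d\tilde W_s$ for a Brownian motion $\tilde W$. Under this conditional law,
$$\mathbb E|b(W_s,s)|^2\le C,\qquad\mathbb E\Big|\frac{x'-W_s}{\theta-s}\Big|^2\le\frac{|x'-x|^2}{\theta^2}+\frac D{\theta-s}.$$
The $\tilde W$-integral has mean zero. By Cauchy–Schwarz,
$$\mathbb E[\log G\mid W_\theta=x']\ge-C\int_0^\theta\big(1+(\theta-s)^{-1/2}\big)\,\mathrm ds\ge-C.$$
Jensen's inequality bounds the endpoint density below on $\mathcal T_\zeta$. The starting points considered have probability at least $1/B$, and $\mu_{t_0}$ has density at most $(2\pi t_0)^{-D/2}$. This proves (a).

**Part (b).** Let $t\ge h^2/2$ and $|y-y'|<h$. Then $|x-y|^2\le2|x-y'|^2+4t$, so $\varphi_t(x-y')\le C\varphi_{2t}(x-y)$.

Let $(m,m')$ be either ordering of $(\mu,\mu_{\rm emp})$. On $\mathcal E$, both measures give mass of order $h^k$ to each $h$-ball centered on $M$. Average over $y\in B(y',h)$ under $m$, and integrate in $y'$ under $m'$:
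$$m'*\varphi_t(x)\le Ch^{-k}\int m'(B(y,h))\,\varphi_{2t}(x-y)\,m(\mathrm dy)\le C\,m*\varphi_{2t}(x).$$
Taking $t=t_0$ and $t=t_0/2$ gives the two inequalities. ∎

## B Smooth Scores

### B.1 A sampling inequality

**Lemma B.1.** *There is a constant $C_0\ge1$ such that the following holds on $\mathcal E$. Let $y\in M$, $C_0h\le\rho\le r_0/2$ and $V=\Psi_y(B(0,\rho))$. Let $f:V\to\mathbb R^D$ be such that $F=f\circ\Psi_y$ is $C^\beta$ with $\|D^\beta F\|\le K$. Then*
$$|F(0)|+\rho\|DF(0)\|\le CK\rho^\beta+C\rho^{-k/2}\Big(\frac1N\sum_{y_i\in V}|f(y_i)|^2\Big)^{1/2}.$$

*Proof.* Let $q$ be the Taylor polynomial of $F$ at $0$ of degree $\beta-1$, and let $S=\max_{|u|\le\rho}|q(u)|$. Then $|F-q|\le K\rho^\beta$. By equivalence of norms on polynomials and scaling, $\rho\|Dq\|\le CS$ on the ball. The left side of the claim is therefore at most $CS$.

The same derivative bound gives a ball $B(u_0,c_1\rho)\subset B(0,\rho)$ on which $|q|\ge S/2$, for a constant $c_1\le1/4$. Put $C_0=1/c_1$.

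Each sample point in $B(\Psi_y(u_0),c_1\rho)$ lies in $B(y,r_0)$, so it equals $\Psi_y(u)$ for some $u$ with $|u-u_0|<c_1\rho$. These points have empirical mass at least $c\rho^k$, and $|f|\ge S/2-K\rho^\beta$ at each of them. Rearranging bounds $S$ as required. ∎

### B.2 Proof of Theorem 4 in case (S)

Fix $t$ and write $v=v_t$.

**Step 1: expand the loss.** For $y\in M$, let $b=v(y)/\sqrt t$ and $J=Dv(y)-I$. On the event $G=\{\sqrt t|Z|<\zeta/3\}$, Taylor's formula gives
$$\big|t^{-1/2}v(y+\sqrt tZ)-Z-(b+JZ)\big|\le L\sqrt t\,|Z|^2.$$
By rotational symmetry and Markov's inequality,
$$\mathbb E\big[1_G|b+JZ|^2\big]=\mathbb P(G)|b|^2+\mathbb E[1_GZ_1^2]\,\|J\|_F^2\ge(1-Ct)\big(|b|^2+\|J\|_F^2\big).$$
By Minkowski's inequality, the left side is at most $(\sqrt{\ell_t(y)}+C\sqrt t)^2$. Hence, for small $t_*$,
$$\frac{|v(y)|^2}t+\|Dv(y)-I\|_F^2\le\ell_t(y)+C\sqrt t\,(1+\ell_t(y)).\tag{B.1}$$

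**Step 2: the field nearly vanishes on $M$.** We have $N^{-1}\sum_i\ell_t(y_i)\le C$. Under (S1) this is immediate. Under (S2), sum over the $h$-balls centered at a maximal $h$-separated subset of the sample. These cover the sample with overlap at most $3^D$.

Thus (B.1) gives $N^{-1}\sum_i|v(y_i)|^2\le Ct$. Apply Lemma B.1 to $v$ with $\rho=C_0\rho_t$, which is admissible for small $t_*$. Since $\sqrt t\le\rho_t^{\beta+k/2}$, we obtain
$$|v(y)|\le C\rho_t^\beta,\qquad\|Dv(y)P_y\|\le C\rho_t^{\beta-1}\le C\rho_t\qquad(y\in M).$$
Together with $\|Dv(x)-Dv(\pi(x))\|\le Ld(x)$, this proves the first two bounds in (3).

**Step 3: subtract the tangential cost.** Put $e(y)=\|Dv(y)-Q_y\|_F$, which is $C$-Lipschitz on $M$. Expanding the square gives
$$\|Dv(y)-I\|_F^2=e(y)^2+k-2\operatorname{tr}(Dv(y)P_y).$$
So (B.1) and Step 2 yield
$$e(y)^2\le\ell_t(y)-k+C\rho_t(1+\ell_t(y)).\tag{B.2}$$

Under (S1), the sample mean of $e^2$ is at most $\kappa_0+C\rho_t$. If $e>1/8$ somewhere, then $e>1/16$ on a ball of constant radius. On $\mathcal E$, the sample mean is then at least a constant $c_2\in(0,1]$ that does not depend on $\kappa_0$. Choosing $\kappa_0=c_2/2$ and $t_*$ small excludes this. Hence $e\le1/8$ on $M$.

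Under (S2), each $y\in M$ is within $2h$ of a sample point at which $\ell_t\le k+\kappa$. By (B.2), for small $t_*$,
$$e(y)\le\sqrt{\kappa+C\rho_t}+Ch\le\sqrt\kappa+(1-\sqrt\kappa)/4.$$

In both cases, $\langle n,Dv(x)n\rangle\ge(1-e(y)-Lr)|n|^2\ge\lambda|n|^2$ once $r$ is small. ∎

### B.3 Proof of Proposition 3

We construct $v^\circ$ with $C^\beta$ norm at most $L_0$ such that $v^\circ(y)=0$ and $Dv^\circ(y)=Q_y$ on $M$. The field $x-\pi(x)$ is in general only $C^{\beta-1}$. We therefore use a standard mollified extension (see Hörmander, 1983, Section 1.3).

Fix $z\in M$, an orthonormal basis $(e_l)$ of $N_zM$, and a smooth probability density $\phi$ supported in the unit ball of $T_zM$. For $x\in B(z,r_0/4)$, put
$$u=P_z(x-z),\qquad w=x-\Psi_z(u)=\sum_lw_le_l,\qquad a_l(u)=Q_{\Psi_z(u)}e_l,$$
and define
$$f_z(x)=\sum_lw_l\int a_l(u+w_l\xi)\,\phi(\xi)\,\mathrm d\xi.$$
Integrating by parts, the $u_i$-derivative and the $w_l$-derivative of the $l$-th term are
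$$-\int a_l(u+w_l\xi)\,\partial_i\phi(\xi)\,\mathrm d\xi\qquad\text{and}\qquad\int a_l(u+w_l\xi)\,\big(\phi-\operatorname{div}(\xi\phi)\big)(\xi)\,\mathrm d\xi.$$
Both have bounded $C^{\beta-1}$ norm, because $a_l$ does. Hence $f_z$ has bounded $C^\beta$ norm. At $y\in M\cap B(z,r_0/4)$ we have $w=0$, so
$$f_z(y)=0,\qquad Df_z(y)=Q_y\big(I-D\Psi_z(u)P_z\big)=Q_y.$$

Take a bounded number of smooth functions $\chi_j$ with bounded derivatives, supported in balls $B(z_j,r_0/4)$ and summing to $1$ on $M$. Then $v^\circ=\sum_j\chi_jf_{z_j}$ has the required properties.

By Taylor's formula, the loss of $v^\circ$ satisfies $\sqrt{\ell_t(y)}\le(\mathbb E|P_yZ|^2)^{1/2}+C\sqrt t=\sqrt k+C\sqrt t$. For small $t_*$, the infimum in the proposition is thus at most $(k+\kappa_0/2)/t$. ∎

## C Eikonal Scores: Proof of Theorem 4 in Case (E)

Fix $t$. Write $v=\nabla\eta_t$, $H=\nabla^2\eta_t$, $\Pi(x)=x-v(x)$ and $\Sigma=\{x\in\Omega:v(x)=0\}$. All sample points lie in $\Sigma$. The field $v$ is only $C^{\beta-1}$, so we must gain a derivative before applying Lemma B.1.

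**Step 1: characteristics are straight.** Differentiating the eikonal equation gives $Hv=v$. Along an integral curve of $v$, the vector $v$ is therefore multiplied by $e^u$ after time $u$. Hence, for $s\ge-1$,
$$v(x+sv(x))=(1+s)v(x)\quad\text{whenever }[x,x+sv(x)]\subset\Omega.\tag{C.1}$$
If $[x,\Pi(x)]\subset\Omega$, the value and the derivative at $s=-1$ give
$$\Pi(x)\in\Sigma,\qquad H(\Pi(x))v(x)=v(x).\tag{C.2}$$
Differentiating $v\circ\Pi=0$ at $z\in\Sigma$ gives $H(z)(I-H(z))=0$. Since $H(z)$ is symmetric, it is an orthogonal projection.

**Step 2: $\Sigma$ is locally a $C^\beta$ graph.** Fix $z\in\Sigma$, and put $\hat Q=H(z)$ and $\hat P=I-\hat Q$. Choose $s>0$ with $B(z,s)\subset\Omega$ and $\|H-\hat Q\|\le1/4$ on this ball. Define
$$\Theta(x)=\hat P(\Pi(x)-z)+\hat Qv(x),\qquad\text{so that}\qquad D\Theta=I+(\hat Q-\hat P)(H-\hat Q).$$
Since $\|D\Theta-I\|\le1/4$, the map $\Theta$ is a $C^{\beta-1}$ diffeomorphism from $B(z,s)$ onto a set containing $B(0,3s/4)$. Its inverse $\Xi$ is $4/3$-Lipschitz, with derivatives up to order $\beta-1$ bounded in terms of $L$.

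Take $u\in\operatorname{ran}\hat P$ and $w\in\operatorname{ran}\hat Q$ with $|u|,|w|<s/8$, and let $x=\Xi(u+w)$. Then $|x-z|<s/3$ and $|v(x)|\le\frac54|x-z|$, so $\Pi(x)\in B(z,s)$.

If $w=0$, then $\hat Qv(x)=0$. Thus $|v(x)|=|(H(x)-\hat Q)v(x)|\le|v(x)|/4$, and so $v(x)=0$. It follows that
$$\hat\Psi(u):=\Xi(u)=z+u+\hat g(u)\in\Sigma,\qquad\hat g(u)\in\operatorname{ran}\hat Q,\qquad D\hat g(0)=0.$$
Conversely, $\Theta(z')=\hat P(z'-z)$ for $z'\in\Sigma$. So this graph contains $\Sigma\cap B(z,s/8)$.

For general $w$, (C.2) gives $\Theta(\Pi(x))=u$, that is, $\Pi(x)=\hat\Psi(u)$. Differentiating $v\circ\hat\Psi=0$ gives
$$H(\hat\Psi(u))D\hat\Psi(u)=0.\tag{C.3}$$
By (C.2) and (C.3), $D\hat\Psi(u)^\top v(x)=0$. Since $\hat Qv(x)=w$, this reads
$$D\hat g(u)^\top w=-\hat Pv(\Xi(u+w)).$$
The right side is $C^{\beta-1}$ in $u$. Let $w$ range over an orthogonal basis of vectors of length $s/16$. We find that $\hat g$ is $C^\beta$, with norm bounded in terms of $L$ and $s$.

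So $\Sigma$ is locally a $C^\beta$ submanifold, and its normal projection is $H$. Taking $u=0$ gives $v(z+w)=w$ for small normal $w$. By (C.1), this extends to
$$v(z+n)=n\quad\text{for }z\in\Sigma\cap\mathcal T_{\zeta/12},\ n\in\operatorname{ran}H(z),\ |n|<\zeta/4.\tag{C.4}$$

**Step 3: the radius $s$ is uniform.** We show that
$$\|H(x)-H(y_i)\|\le C|x-y_i|\qquad\text{for }|x-y_i|\le c.\tag{C.5}$$
For $\beta\ge3$ this is part of (E). The following argument also covers $\beta=2$.

Take $z,n$ as in (C.4), and a $C^1$ curve $z(\cdot)$ in $\Sigma$ through $z$ with velocity $e$. Since $\Sigma$ is $C^2$, its normal projection has a derivative $\dot H$ along the curve. This derivative is symmetric and exchanges tangent and normal vectors. Moreover $\dot Hn=-S_ne$, where the shape operator $S_n$ is symmetric and linear in $n$.

Differentiating $\Pi\big(z(\cdot)+H(z(\cdot))n\big)=z(\cdot)$ gives
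$$D\Pi(z+n)(I-S_n)e=e.$$
So $I-S_n$ is injective for all $|n|<\zeta/4$. By symmetry and linearity, $\|S_n\|\le4|n|/\zeta$, and hence $\|\dot H\|\le4|e|/\zeta$.

By (C.4), $D\Pi(z+n)$ vanishes on normal vectors. Therefore $D\Pi(z+n)=(I-S_n)^{-1}(I-H(z))$, and
$$\|H(z+n)-H(z)\|\le8|n|/\zeta\qquad(|n|\le\zeta/8).$$

Now let $|x-y_i|\le c$. By (C.2), $x=\Pi(x)+v(x)$, where $v(x)$ is normal at $\Pi(x)$ and $|v(x)|\le L|x-y_i|$. The last display bounds $\|H(x)-H(\Pi(x))\|$ by $C|x-y_i|$. The curve $\Pi([y_i,x])$ joins $y_i$ to $\Pi(x)$ in $\Sigma\cap\mathcal T_{\zeta/12}$ and has length at most $(1+L)|x-y_i|$. Integrating $\dot H$ along it proves (C.5).

**Step 4: apply the sampling inequality.** Fix $y\in M$ and a sample point $y_i$ within $h$ of it. By (C.5), Step 2 applies at $z=y_i$ with a constant $s$. On $B(y_i,s/8)$, the function
$$f(x)=x-\hat\Psi(\hat P(x-y_i))$$
has bounded $C^\beta$ norm and vanishes at every sample point. Lemma B.1 with $\rho=C_0h$ gives
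$$|f(y)|\le Ch^\beta,\qquad\|Df(y)P_y\|\le Ch^{\beta-1}.$$
The point $y'=y-f(y)$ lies in $\Sigma$, so $|v(y)|\le L|f(y)|\le Ch^\beta$.

By (C.3), $H(y')Df(y)=H(y')$, so $\|H(y')P_y\|\le Ch^{\beta-1}$. The projection $H(y')$ is within $1/4$ of $H(y_i)$, and hence has rank $D-k$. Since $Q_y$ has the same rank,
$$\|H(y')-Q_y\|=\|H(y')P_y\|\le Ch^{\beta-1}.$$
With (C.5), this gives $\|H(x)-Q_y\|\le C(d(x)+h)$ whenever $\pi(x)=y$ and $d(x)\le c$. All three bounds in (3) follow for small $r$.

Finally, let $x=y+n$ with $n\in N_yM$ and $|n|<\zeta/4$. Put $n'=H(y')n$, so that $|n-n'|\le C|n|h^{\beta-1}$. By (C.4), $v(y'+n')=n'$. Hence
$$|v(x)-n|\le L|y-y'|+(L+1)|n-n'|\le C\big(h^\beta+|n|h^{\beta-1}\big),$$
which is (4). ∎

## D Proofs for Contraction, Distortion and Coverage

Use the logarithmic time $u=\frac12\log(t_0/t)\in[0,U]$, where $U=\frac12\log(t_0/\tau)\le h^{-1/2}$. Suppressing the time index, the ODE becomes
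$$\dot X=-v(X),\qquad\text{and}\qquad\rho(u):=\rho_{t(u)}\le h+\sigma e^{-\lambda'u}.$$
On $\Omega$ the field is measurable in time and $C^1$ in space, with $\|Dv\|\le L$. Solutions that stay in $\Omega$ are therefore unique and $C^1$ in the initial point. Differential inequalities below hold for almost every $u$. We take $R_*$ and $t_*$ small enough that $\omega$ is below each constant required.

### D.1 Proof of Lemma 5

While $X\in\mathcal T_r$, put $y=\pi(X)$, $n=X-y$ and $d=|n|$. Then
$$v(X)=v(y)+\int_0^1Dv(y+sn)\,n\,\mathrm ds.$$
Since $\pi(y+sn)=y$, (3) gives
$$\langle n,v(X)\rangle\ge\lambda d^2-C\rho^\beta d,\qquad|v(X)|\le C(\rho+d).$$
As $\frac12\frac{\mathrm d}{\mathrm du}d^2=-\langle n,v(X)\rangle$, we obtain
$$\dot d\le-\lambda d+C\rho^\beta\le-\lambda d+Ch^\beta+C\sigma e^{-\lambda'u}.$$
Grönwall's inequality and $\lambda'\le\lambda/2$ yield
$$d(X_u)\le Re^{-\lambda u}+Ch^\beta+C\sigma e^{-\lambda'u}.$$
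The right side is below $r/2$, so the trajectory never leaves $\mathcal T_r$. Setting $u=U$ and using (5) gives (6).

Put $\psi(u)=\rho(u)+d(X_u)$. Then
$$\sup_u\psi(u)+\int_0^U\psi(u)\,\mathrm du\le C\big(R+\sigma+h(1+U)\big)\le C\omega.\tag{D.1}$$
Since $|\dot X|\le C\psi$, the length bound follows. ∎

### D.2 Proof of Lemma 6

Start the flow at $y+z$. Lemma 5 gives $|F_z(y)-y|\le C\omega$.

**Step 1: the linearized flow.** Fix a unit vector $e\in T_yM$. Let $\xi$ solve $\dot\xi=-Dv(X)\xi$ with $\xi(0)=e$. Write $P=P_{\pi(X_u)}$, $Q=I-P$ and $b=Q\xi$. By (2), $\|\dot P\|\le C\psi$ and $|b(0)|\le CR$. Moreover,
$$\dot b=-\dot P\xi-Q\,Dv(X)P\xi-Q\,Dv(X)\,b.$$
As long as $|\xi|\le2$, (3) gives
$$\frac{\mathrm d}{\mathrm du}|b|\le-\lambda|b|+C\psi,\qquad|\dot\xi|\le C\psi+L|b|.$$
Integrating the first inequality and using (D.1) gives $\lambda\int|b|\le C\omega$. The second then gives $|\xi(u)-e|\le C\omega\le1/2$. So $|\xi|$ never reaches $2$, and this bound holds on all of $[0,U]$.

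**Step 2: the Jacobian.** We have $DF_z(y)e=D\pi(X_U)\xi(U)$. By (2), $\|D\pi(X_U)-P_y\|\le C\omega$. Hence
$$|DF_z(y)e-e|\le C\omega|e|\qquad(y\in M,\ e\in T_yM).\tag{D.2}$$
All singular values of $DF_z(y)$ are within $C\omega$ of $1$. So $F_z$ is a local diffeomorphism, and $|J_z-1|\le C\omega$.

**Step 3: bijectivity.** The image of $F_z$ is open and compact, so it equals the connected manifold $M$.

Suppose $F_z(y)=F_z(y')$. Then $|y-y'|\le C\omega<r_0$. Integrate (D.2) along a path in $M$ from $y$ to $y'$ of length at most $2|y-y'|$:
$$|y-y'|=\big|(F_z(y)-y)-(F_z(y')-y')\big|\le2C\omega|y-y'|.$$
For small $\omega$ this forces $y=y'$. ∎

### D.3 Proof of Theorem 8

**Part (a).** Let $Y\sim\mu$ and $z=\sqrt{t_0}Z$ be independent, so that $\Phi(Y+z)\sim\hat\mu_{\rm proj}$. Let $\mu'$ and $\mu''$ be its conditional laws given $|z|\le R$ and $|z|>R$. Lemma 5 gives $\mu'(M^\alpha)=1$.

Given $z$ with $|z|\le R$, the projected output is $F_z(Y)$. By Lemma 6 and a change of variables, it has density
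$$y\longmapsto\frac{p(F_z^{-1}(y))}{J_z(F_z^{-1}(y))}.$$
This density satisfies (7), and so does its average $p'$ over $z$. Finally,
$$\hat\mu_{\rm proj}(A^\alpha)\ge(1-\varepsilon)\int_Ap'\,\mathrm d\mathrm{vol}_M,\qquad\mu(A)\le p_{\max}\mathrm{vol}_M(A).$$

**Part (b).** Take $R=R_*$. The law of $Y+z$ restricted to the event $\{|z|\le R_*\}$ is carried by $\mathcal T_\zeta$ and is at most $\mu_{t_0}$. Theorem 2(a) therefore gives $\mu_{\rm DM}\ge c'(1-\varepsilon)\mu'$, and (7) concludes.

**Part (c).** By Theorem 2(b),
$$c\,\Phi_\#\mu_{t_0/2}\le\mu_{\rm DM}\le C\,\Phi_\#\mu_{2t_0}.$$
The proof of (a) used only that $z$ is independent of $Y$, so it applies to both outer measures with $R=R_*$. For small $c_*$, the Gaussian tail bound gives $\mathbb P(\sqrt{2t_0}|Z|>R_*)\le1/N$. Apart from mass at most $1/N$, each outer measure is thus carried by $M^\alpha$, with projected density between two positive constants. The three inequalities follow. ∎

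## E Proof of Theorem 9

We perturb a sphere by bumps, as in Kim and Zhou (2015) and Aamari and Levrard (2019). The bump heights are drawn from a continuous law, since an estimator could cover a bounded number of alternatives at once.

**Step 1: a random manifold.** Let $\mathbb S\subset\mathbb R^D$ be a unit $k$-sphere with uniform law $\upsilon$. For small $\rho$, take a maximal $2\rho$-separated set $x_1,\dots,x_n\in\mathbb S$, so that $n\asymp\rho^{-k}$. The *cells* $B(x_j,\rho)$ are disjoint.

Fix a smooth $\chi$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put $\Delta=\epsilon\rho^\beta$ for a small constant $\epsilon\le1/8$. Let $\theta_1,\dots,\theta_n$ be independent and uniform in $B(0,\Delta)\subset\mathbb R^D$, and define
$$G_\theta(x)=x+\sum_j\theta_j\,\chi\Big(\frac{x-x_j}\rho\Big),\qquad M^\theta=G_\theta(\mathbb S),\qquad\mu^\theta=(G_\theta)_\#\upsilon.$$
The derivatives of $G_\theta-\mathrm{id}$ up to order $\beta$ are bounded by $C\epsilon$. For small $\epsilon$, $G_\theta$ is a diffeomorphism of $\mathbb R^D$. By Federer (1959, Theorem 4.19),
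$$\operatorname{reach}(M^\theta)\ge\big[(\operatorname{Lip}G_\theta+\operatorname{Lip}DG_\theta)(\operatorname{Lip}G_\theta^{-1})^2\big]^{-1}\ge1/2.$$
The density of $\mu^\theta$ is within a factor $2$ of that of $\upsilon$. Composing the charts of $\mathbb S$ with $G_\theta$ and inverting their tangential parts gives charts of $M^\theta$ with uniform $r_0,\Lambda$. So all $\mu^\theta$ lie in one model $\mathcal P$, independent of $\rho$.

It suffices to bound the probabilities in the theorem on average over $\theta$. We will take $\rho\asymp N^{-1/k}$ in (a) and $\rho\asymp h$ in (b), with $c_0$ chosen so that $\delta\le\rho/8$. We may assume $\alpha\le\Delta$, since otherwise the claimed bounds exceed $1$ for large $C$.

**Step 2: covering requires mass near each bump.** Let $V_j=\mathbb S\cap B(x_j,\rho/2)$. On $B(x_j,\rho/2)$, the map $G_\theta$ is translation by $\theta_j$. Put
$$m_j=\hat m\big(\{x:\operatorname{dist}(x,V_j+\theta_j)\le\alpha\}\big).$$
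Choose a maximal disjoint family of geodesic $\delta$-balls of $M^\theta$ centered in $(\mathbb S\cap B(x_j,\rho/4))+\theta_j$. These balls lie in $V_j+\theta_j$. Their doubles cover the set of admissible centers, so their total $\mu^\theta$-mass is at least $c\rho^k$. Their thickenings are disjoint. Hence
$$\hat m\ (\alpha,\delta,\gamma)\text{-covers }\mu^\theta\quad\Longrightarrow\quad m_j\ge c\gamma\rho^k\ \text{ for all }j.\tag{E.1}$$

**Step 3: unobserved bumps receive little mass.** Generate the data as $y_i=G_\theta(Y_i)$, with $Y_i$ i.i.d. from $\upsilon$ and independent of $\theta$. Call a cell *empty* if it contains no $Y_i$.

Let $\mathcal F$ be generated by the $Y_i$, the estimator's internal randomness, and the $\theta_j$ of the nonempty cells. Then $\hat m$ is $\mathcal F$-measurable, while the $\theta_j$ of the empty cells remain uniform given $\mathcal F$.

For any $x$, the set $\mathbb S\cap B(x,2\Delta)$ is covered by $C(\Delta/\alpha)^k$ balls of radius $\alpha$. Therefore
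$$\mathbb P_{\theta_j}\big(\operatorname{dist}(x-\theta_j,V_j)\le\alpha\big)\le C\frac{(\Delta/\alpha)^k\alpha^D}{\Delta^D}=C(\alpha/\Delta)^{D-k}.$$
This probability vanishes unless $x\in B(x_j,\rho)$. By Fubini's theorem, for each empty cell,
$$\mathbb E[m_j\mid\mathcal F]\le C(\alpha/\Delta)^{D-k}\,\hat m(B(x_j,\rho)).\tag{E.2}$$

**Step 4: proof of (a).** Choose $\rho\asymp N^{-1/k}$ with $n\ge2N$, so that at least $n/2$ cells are empty. By (E.1), covering forces $\sum_{j\text{ empty}}m_j\ge c\gamma$. By (E.2) and disjointness of the cells, this sum has expectation at most $C(\alpha/\Delta)^{D-k}$. Markov's inequality proves (a).

**Step 5: proof of (b).** Choose $\rho\asymp h$ with $\rho\le h$, such that the common $\upsilon$-mass $q$ of the cells is at most $\log N/(2N)$. The number $W$ of empty cells satisfies
$$\mathbb EW=n(1-q)^N\ge c\sqrt N/\log N.$$
Since $(1-2q)^N\le(1-q)^{2N}$, the indicators of emptiness are negatively correlated. Chebyshev's inequality gives $\mathbb P(W=0)\le1/\mathbb EW\le C\log N/\sqrt N$.

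Consider the $\mathcal F$-measurable event on which $W\ge1$ and $\sup_x\hat m(B(x,h))\le Kh^k$, and let $j$ be the first empty cell. On this event, (E.1), (E.2) and Markov's inequality bound the conditional probability of covering by
$$\frac{C(\alpha/\Delta)^{D-k}Kh^k}{c\gamma\rho^k}\le\frac{CK}\gamma\Big(\frac\alpha{h^\beta}\Big)^{D-k}.$$
Adding $\mathbb P(W=0)$ proves (b). ∎
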